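\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\hL}{\hat{L}}
\newcommand{\Rz}{R^{(0)}}
\newcommand{\Ro}{R^{(1)}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{First-Order Flatness Certifies Generalization in Normalized Networks\\ and Zeroth-Order Flatness Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order flatness, the largest gradient norm of the training loss in a ball, was introduced as a stronger alternative to the zeroth-order flatness used in sharpness-aware minimization (SAM). Whether the stronger measure is better for generalization was left open. We show that it is better for networks with normalization layers. For softmax classifiers with exact normalization, including transformers, \emph{any finite value} of the first-order flatness at a given radius yields a generalization bound. The bound concerns the unperturbed model, has no additive flatness term, and does not depend on the input dimension. For feedforward networks we show that its dependence on the radius is optimal, and we extend it to mini-batch flatness and stabilized normalization. Zeroth-order flatness admits no such bound. The difference carries over to the minimizers of the two measures. On a small normalized network with $d$-dimensional inputs, minimizing the first-order objective learns from a constant number of samples. The zeroth-order objective needs $\Omega(d)$ samples, however its radius, its coefficient and the weight decay are chosen.
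\end{abstract}

\section{Introduction}
Overparameterized networks have many solutions that fit the training data, and flatness is a popular criterion for choosing among them \cite{hs,keskar}. SAM \cite{foret} measures flatness by the largest increase of the training loss in a ball of radius $\rho$. Zhang, Xu, Yu, Zou and Cui \cite{gam} call this the zeroth-order flatness $\Rz_\rho$. They propose the first-order flatness $\Ro_\rho$, which is $\rho$ times the largest gradient norm in the ball, and optimize it with Gradient norm Aware Minimization (GAM). They prove $\Ro_\rho\ge\Rz_\rho$, and they close by asking whether a stronger measure is actually better for generalization.

The existing analysis cannot decide this. The bound in \cite{gam} comes from the PAC-Bayes bound of \cite{foret} by enlarging $\Rz_\rho$ to $\Ro_\rho$, so it never favors the stronger measure. Both bounds control a randomly perturbed model. Both contain a term of order $\sqrt{D/n}$ for $D$ parameters and $n$ samples, and so say nothing when $D\gg n$.

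We show that normalization layers make the two measures behave very differently. The map $u\mapsto u/\|u\|$ is bounded, but its derivative is unbounded near zero. A network can therefore memorize its training set with tiny pre-activations, which normalization then amplifies. A perturbation that destroys one memorized prediction changes the training loss by only $1/n$, which zeroth-order flatness barely registers. However, the change occurs over an arbitrarily short distance, so first-order flatness detects it. In this way a condition on the average loss becomes a condition on every example.

Our contributions are the following.
\begin{itemize}
\item We prove generalization bounds from first-order flatness that are independent of the input dimension, for feedforward normalized networks (Theorem~\ref{thm:main}) and for transformers (Theorem~\ref{thm:tr}). The main step shows that under the cross-entropy loss, singularities of different examples cannot cancel, on any dataset (Lemma~\ref{lem:cancel}).
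\item We show that the exponent of the radius in the feedforward bound is optimal (Proposition~\ref{prop:lower}), and that the bound fails for zeroth-order flatness (Proposition~\ref{prop:mem}).
\item We separate the sample complexities of the GAM and SAM objectives by an unbounded factor, for all hyperparameters of the latter at once (Theorem~\ref{thm:sep}).
\end{itemize}

\section{Related Works}
\paragraph{Flat Minima and Generalization}
Flatness can be changed by reparameterization \cite{dinh}, and the flattest solutions can overfit in two-layer networks \cite{wen} and in convex problems \cite{sco}. Positive results for the Hessian trace are known in specific data models \cite{ding,vardhan}. SAM is known to help more when sharpness is computed on small batches \cite{foret,af}. These works do not compare orders of flatness, and we know of no earlier statistical separation between $\Ro$ and $\Rz$.

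The closest technique is the all-layer margin of Wei and Ma \cite{alm}, which turns robustness of \emph{each example} to layerwise perturbations into a generalization bound. The surrogate losses in our proofs adapt that idea and their Lipschitz augmentation \cite{aug}. Our contribution is to derive the per-example robustness, with an a priori constant, from the first-order flatness of the average loss.

\paragraph{Normalization}
It is well known that the gradient of a scale-invariant loss is inversely proportional to the scale of the weights. Lyu, Li and Arora \cite{lyu} use this to study sharpness reduction in normalized networks. Capacity bounds for such networks usually avoid the singularity at zero. They replace normalization by a projection onto a ball \cite{edelman}, or they depend on a lower bound for the denominators or on the stabilizing constant \cite{than,cheng}. In our argument the singularity is what makes flatness informative.

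\section{Preliminaries}
\paragraph{Notations}
The training examples $z_i=(x_i,y_i)$, $i\le n$, are i.i.d., and $n\ge2$. For $\theta\in\R^D$ let $\ell_i(\theta)=\ell(\theta,z_i)$, $\hL=\frac1n\sum_i\ell_i$ and $L(\theta)=\E\,\ell(\theta,z)$. The average loss on a batch $I\subseteq\{1,\dots,n\}$ is $\hL_I$. We write $\|\cdot\|$ for the Euclidean norm, $\Ball(\theta,\rho)$ for the open ball, $e_j$ for the coordinate vectors and $A^\dagger$ for the pseudoinverse. The letters $C,c$ denote positive universal constants. All suprema are assumed measurable.

\subsection{Zeroth-Order and First-Order Flatness}
\begin{definition}[\cite{foret,gam}]
For $\rho>0$,
\[
\Rz_\rho(\theta)=\sup_{\theta'\in\Ball(\theta,\rho)}\big(\hL(\theta')-\hL(\theta)\big),
\qquad
\Ro_\rho(\theta)=\rho\cdot\esssup_{\theta'\in\Ball(\theta,\rho)}\|\nabla\hL(\theta')\|.
\]
The mini-batch versions $\Rz_{\rho,b}$ and $\Ro_{\rho,b}$ are the same quantities for $\hL_I$, averaged over all batches $I$ of size $b$.
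\end{definition}
Our losses are differentiable almost everywhere. For continuously differentiable losses, the essential supremum is the supremum used in \cite{gam}.

\subsection{Normalized Networks}
For a stabilizer $\xi\ge0$ let $N_\xi(u)=u/\max\{\|u\|,\xi\}$, with the convention $N_0(0)=e_2$. Up to a fixed scale, $N_0$ is RMSNorm, and on the subspace of centered vectors it is LayerNorm.

\begin{definition}[Normalized network]\label{def:net}
A normalized network of depth $J$ has parameters $\theta=(\theta_1,\dots,\theta_J,o)$, where $o$ may be absent, and computes
\[
u_l=a_l(x,v_{<l})+A_l(x,v_{<l})\,\theta_l\in\R^{m_l},\qquad v_l=\chi_l(u_l),\qquad \ell(\theta,z)=g(z,v,o).
\]
Each $\chi_l$ is either $N_\xi$ with $m_l\ge2$ (a \emph{normalizing} layer) or a fixed $1$-Lipschitz map into the unit ball of $\R^{m_l}$. For some $K\ge1$ and all $v$ in the product of the unit balls:
\begin{itemize}
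\item $I\preceq A_lA_l^\top\preceq K^2I$, and $a_l$ and $A_l$ (in operator norm) are $K$-Lipschitz in $v_{<l}$;
\item $g$ is $K$-Lipschitz in $(v,o)$.
\end{itemize}
The width $m$ is the largest of the $m_l$ and $\dim o$. The network is a \emph{softmax classifier} if $g$ is the cross-entropy of logits $\phi(x,v)+o$, with $\phi$ Lipschitz in $v$.
\end{definition}
A dense layer $W\psi+\mu$ has this form whenever its input $\psi$ is bounded and Lipschitz in the earlier layers. So does a bias-free layer with a unit-norm input. Thus ReLU activations, skip connections, parallel branches and gates are allowed. The dimensions of $x$ and of $\theta_l$ are unrestricted.

\begin{definition}[Transformer]\label{def:tr}
On tokens $x_1,\dots,x_T$ of norm at most one, a transformer of width $m\ge2$ computes, for $1\le l\le J$,
\[
u^0_t=Ex_t+p_t+\mu_0,\qquad u^l_t=u^{l-1}_t+F_l(v^{l-1})_t+\mu_l,\qquad\text{where } v^j_t=N_0(u^j_t)\in\R^m .
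\]
Its loss is the cross-entropy of the $k\ge2$ logits $W\frac1T\sum_tv^J_t+o$. Each block $F_l(v)_t$ is either an MLP $U\sigma(Vv_t+\mu')$ or a sum of $H$ attention heads $\sum_s\mathrm{softmax}_s(\langle Qv_t,Q'v_s\rangle)\,UVv_s$. The activation $\sigma$ is nonconstant, real-analytic and Lipschitz with $\sigma(0)=0$, for example GELU. All weights, biases and position embeddings are trainable. Every matrix except $E$ has at most $4m$ rows and columns.
\end{definition}

When $\xi=0$, we call $\theta$ \emph{regular for $x$} if no input of $N_0$ vanishes on $x$, and \emph{regular} if this holds for all training inputs. When $\xi>0$, every $\theta$ is called regular.

\section{First-order Flatness and Generalization}\label{sec:main}
Section~\ref{sec:first} gives the generalization bounds. Section~\ref{sec:compare} shows that they have no zeroth-order counterpart. Section~\ref{sec:min} compares the minimizers of the two objectives. All proofs are in the appendix.

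\subsection{First-order Flatness}\label{sec:first}
First-order flatness constrains only the sum of the per-example gradients, and large terms in this sum could cancel. The next lemma limits such cancellation. Write $P_i(\theta)$ for the softmax output on $x_i$.

\begin{lemma}\label{lem:cancel}
Consider a softmax classifier with $\xi=0$, or a transformer, and any training set. Suppose $\Ro_\rho(\theta)<\infty$ and $\theta'\in\Ball(\theta,\rho)$. Then $P_i(\theta'')$ has at most $n$ limit points as $\theta''\to\theta'$ through parameters that are regular for $x_i$.
\end{lemma}

Near a singularity, a normalized vector can point in any direction. If the prediction depended on that direction, it would have a continuum of limit points. So the network must ignore every normalized vector whose pre-activation can be moved to zero inside the ball.

\paragraph{Generalization analysis}
This observation leads to our main bound.

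\begin{theorem}\label{thm:main}
Fix a normalized network, $B\ge1$ and $0<\rho\le1$, and suppose $0\le g\le M$ when $\|o\|\le B$. Let
\[
\mathcal{E}=CK(K+M)J^{3/2}\Big(\frac{25KB\sqrt J}{\rho}\Big)^{J}\frac{\sqrt m\,\log n}{\sqrt n}+CM\sqrt{\frac{\log(2/\delta)}{n}} .
\]
For every data distribution, with probability at least $1-\delta$, the following hold for all $\|\theta\|\le B$.
\begin{enumerate}
\item[(a)] If the network is a softmax classifier, $\xi=0$ and $\Ro_\rho(\theta)<\infty$, then
\[
L(\theta)\le\hL(\theta)+\mathcal{E}.
\]
\item[(b)] For any loss $g$, any $\xi\ge0$ and any $b\le n/2$ with $\Ro_{\rho,b}(\theta)<\infty$,
\[
L(\theta)\le\hL(\theta)+\mathcal{E}+\frac{16Jb\,\xi}{\rho}\,\Ro_{\rho,b}(\theta).
\]
\item[(c)] If the normalizing layers instead use $u/\sqrt{\|u\|^2+\xi^2}$ with $0<KB\sqrt J\,\xi^{2/3}\le\rho/10$, then (b) holds with its last term replaced by $KJ\xi^{2/3}\big(1+20B\sqrt J\,b\,\Ro_{\rho,b}(\theta)/\rho\big)$.
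\end{enumerate}
\end{theorem}

\begin{remark}
Compare this with \cite[Proposition 4.3]{gam}. The left side is now the loss of $\theta$ itself. The number of parameters does not appear. The coefficient of the flatness term vanishes with the stabilizer, instead of being one. With exact normalization, what matters is the radius up to which $\Ro_\rho$ is finite, and $\rho/B$ plays the role of a margin. In particular, adding $\alpha\Ro_\rho$ to any training objective, with any $\alpha>0$, makes (a) apply to every point of norm at most $B$ at which the objective is finite.
\end{remark}

At fixed depth and width, the rate $\rho^{-J}/\sqrt n$ is optimal up to the logarithm.

\begin{proposition}\label{prop:lower}
Let $\rho\le1/\sqrt{8J}$ and $n\le cd$. There are a softmax classifier with depth $J$, $\xi=0$ and $m=K=2$, and a distribution with inputs in $\R^d$, such that with probability at least $1-2e^{-cd}$ some $\|\theta\|\le1$ has $\Ro_\rho(\theta)<\infty$ and
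\[
L(\theta)-\hL(\theta)\ge c\min\big\{1,\ (\rho\sqrt{8J})^{-J}/\sqrt n\big\}.
\]
\end{proposition}

\paragraph{Transformers}
Transformers share weights across tokens, so they fall outside Definition~\ref{def:net}. Lemma~\ref{lem:cancel} still applies, and analyticity gives a stronger structural conclusion.

\begin{theorem}\label{thm:tr}
For a transformer and any training set, $\Ro_\rho(\theta)<\infty$ implies $\|u^l_t\|\ge\rho$ for every layer, every token and every training example. Moreover, fix $B\ge1$ and $\rho>0$, and let $M=\log k+4B$. With probability at least $1-\delta$, every $\|\theta\|\le B$ with $\Ro_\rho(\theta)<\infty$ satisfies
\[
L(\theta)\le\hL(\theta)+C'M\,\frac{\sqrt{m+\log T}\,\log n+\sqrt{\log(2/\delta)}}{\sqrt n},
\]
where $C'$ depends only on $B,\rho,J,H$ and $\sigma$.
\end{theorem}

\subsection{Comparison with Zeroth-order Flatness}\label{sec:compare}
We use a signal-and-noise distribution in the style of \cite{cao}. Fix $0<\gamma\le1/64$. The label $y$ is uniform on $\{\pm e_1\}\subset\R^4$. The input consists of two unit vectors: a signal $x^{(1)}=(\sqrt{1-\gamma^2},\ \gamma\langle y,e_1\rangle)$, and independent noise $x^{(2)}$ that is uniform on the sphere of $\R^d$.

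The model is a mixture of two experts \cite{jacobs}, each a cosine classifier. Its parameters are $\theta=(a,W_1,W_2)\in\R^2\times\R^{4\times2}\times\R^{4\times d}$, and
\begin{equation}\label{eq:model}
\begin{gathered}
\ell(\theta,z)=(1-\pi)\,h(W_1x^{(1)},y)+\pi\,h(W_2x^{(2)},y),\\
\pi=\max\{0,N_\xi(a)_1\},\qquad h(u,y)=\min\{1,\|N_\xi(u)-y\|^2\}.
\end{gathered}
\end{equation}
This is a normalized network with $J=3$, $m=4$, $M=1$ and constant $K$. Let $\mathcal G$ be the event that each label has frequency at least $1/4$ and that the matrix $Z=[x^{(2)}_1\cdots x^{(2)}_n]$ has all $n$ singular values in $[1/2,2]$. For $n\le cd$, it has probability at least $1-2e^{-cd}-2e^{-n/8}$.

\begin{proposition}\label{prop:mem}
Let $B>0$ and $B\ge8\xi\sqrt n$. On $\mathcal G$ there is $\theta^\circ$ with $\|\theta^\circ\|\le B/2$, $\hL(\theta^\circ)=0$, $L(\theta^\circ)\ge1/2$ and
\[
\Rz_{r,b}(\theta^\circ)\le2^{10}\,\frac nb\cdot\frac{r^2}{B^2}\qquad\text{for all }r>0\text{ and }1\le b\le n .
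\]
\end{proposition}

Take $B=1$, $\xi\le1/(8\sqrt n)$ and $\rho\le2^{-6}$. Any bound of the form $L\le\hL+\Rz_\rho+\epsilon$ on the unit ball then needs $\epsilon\ge1/4$ for all $C\le n\le cd$. Likewise, taking $b=n/2$ and $n\xi\to0$ shows that Theorem~\ref{thm:main}(b) is false with $\Rz$ in place of $\Ro$. The difference between the measures is thus present for $\xi>0$ as well, where both are finite everywhere.

\subsection{Minimizing the Two Measures}\label{sec:min}
A better bound need not give a better learning rule, because the flat memorizer above might never be selected. The next theorem compares the rules themselves.

\begin{theorem}\label{thm:sep}
Consider the model \eqref{eq:model} and any batch size $1\le b\le n$. The following hold on $\mathcal G$.
\begin{enumerate}
\item[(a)] Let $n\ge2^{12}/\gamma^2$, $\rho=\gamma/2$, $\alpha>0$, $0\le\beta\le\alpha$ and $r>0$. Every $\theta$ at which
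\[
\hL(\theta)+\alpha\Ro_{\rho,b}(\theta)+\beta\Rz_{r,b}(\theta)+\alpha\|\theta\|^2
\]
is within $\alpha$ of its infimum satisfies $L(\theta)\le12\alpha+96\,b\xi/\gamma$.
\item[(b)] Let $n\le2^{-20}b/\gamma^2$. For every $r>0$ and every $\theta$ with $L(\theta)\le\gamma$ and $\|\theta\|\ge8\xi\sqrt n$, there is $\theta^\circ$ with $L(\theta^\circ)\ge1/2$ and
\[
\hL(\theta^\circ)\le\hL(\theta),\qquad \Rz_{r,b}(\theta^\circ)\le\Rz_{r,b}(\theta),\qquad\|\theta^\circ\|<\|\theta\|.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\xi=0$, $b=n$ and $\gamma=2^{-10}$, so that both parts apply throughout $C\le n\le cd$. By (a), the GAM objective reaches arbitrarily small population loss from a constant number of samples. This remains true when a zeroth-order term of no greater weight is added.

By (b), no $\theta$ with $L(\theta)\le\gamma$ minimizes $\hL+\beta\Rz_r+\lambda\|\theta\|^2$, for any $r>0$, $\beta\ge0$ and $\lambda>0$. Moreover, for any $\lambda\ge0$, each sublevel set that contains such a $\theta$ also contains a point with population loss at least $1/2$. The SAM objective is the case $\beta=1$. The hyperparameters may be chosen with full knowledge of the sample and the distribution. For general $b$, the two sample sizes are $O(\gamma^{-2})$ and $\Omega(\min\{d,b\gamma^{-2}\})$.
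\end{remark}

\section{Discussions}
For normalized networks, the stronger flatness measure is better in two senses. It certifies generalization independently of the input dimension, and its minimizers can learn from unboundedly fewer samples. This answers the first question raised in \cite{gam} for this class of models. We do not claim that $\Ro$ is preferable on every distribution.

The results have three limitations. First, they concern the exact measures. The one-step ascent in the GAM algorithm need not find the steep regions on which our proofs rely. Second, like norm-based bounds, ours grow exponentially with depth and are not intended as numerical certificates. Third, Theorems~\ref{thm:main}(a) and~\ref{thm:tr} assume exact normalization, and we do not treat batch normalization. For $\xi>0$, Theorem~\ref{thm:sep}(b) does not cover weights that have shrunk to the scale of the stabilizer. Whether combining the two measures can beat each of them, the second question in \cite{gam}, is not settled here.

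\appendix
\section{Omitted details in Section~\ref{sec:main}}
We use two basic facts. First, for $u,u'$ not both zero,
\begin{equation}\label{eq:N}
\|N_\xi(u)-N_\xi(u')\|\le\frac{2\|u-u'\|}{\max\{\|u\|,\|u'\|\}}.
\end{equation}
Indeed, let $s=\max\{\|u\|,\xi\}\ge s'=\max\{\|u'\|,\xi\}$. The difference equals $(u-u'+(s'-s)N_\xi(u'))/s$, and $s-s'\le\|u-u'\|$. Applying \eqref{eq:N} to $N_0((u,\xi))$ gives the same bound for $u/\sqrt{\|u\|^2+\xi^2}$.

Second, a $d\times n$ matrix with independent columns uniform on the unit sphere and $n\le cd$ has all singular values in $[1/2,2]$ with probability at least $1-2e^{-cd}$ \cite[Theorem 5.58]{versh}. With Hoeffding's inequality, this gives the stated probability of $\mathcal G$.

\begin{lemma}\label{lem:reg}
For both architectures, the regular parameters form an open connected set of full measure. If $\|\nabla\hL_I\|\le G$ almost everywhere on a ball, then $\hL_I$ is $G$-Lipschitz on the regular points of that ball.
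\end{lemma}
\begin{proof}
Near a regular point all pre-activations are Lipschitz in $\theta$. So the regular set is open, and $\hL_I$ is locally $G$-Lipschitz on its intersection with the ball.

At a singular point, choose an example with a vanishing input of $N_0$, and the first layer $l$ at which this occurs. Nearby, the earlier layers are Lipschitz in $\theta$. Since $A_l$ has full row rank, the equation $u_l=0$ locally expresses $m_l\ge2$ coordinates of $\theta$ as Lipschitz functions of the others. For a transformer, solve $u^l_t=0$ for $\mu_l$. Hence the singular set lies in countably many Lipschitz graphs of codimension at least two. It is null, and its projection onto any hyperplane is null in that hyperplane.

It follows that the segment between two regular points has arbitrarily small translates that miss the singular set. This proves connectedness. The Lipschitz bound holds along these translates, and passes to the limit by continuity at the endpoints.
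\end{proof}

\begin{lemma}\label{lem:unif}
Let $\tilde\ell(\theta,z)\in[0,M]$ and $|\tilde\ell(\theta,z)-\tilde\ell(\theta',z)|\le|\theta-\theta'|_z$ for $\|\theta\|,\|\theta'\|\le B$. Here each $|\cdot|_z$ is a seminorm with $\E|\Gamma|_z^2\le w^2$ for a standard Gaussian vector $\Gamma$. Then with probability at least $1-\delta$, for all $\|\theta\|\le B$,
\[
\E\,\tilde\ell(\theta,z)\le\frac1n\sum_i\tilde\ell(\theta,z_i)+C\,\frac{Bw\log n+M\sqrt{\log(2/\delta)}}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
The dual Sudakov inequality \cite[Section 3.3]{lt} states that, for any seminorm $|\cdot|$, the Euclidean ball of radius $B$ has covering numbers $\log\mathcal N(\epsilon)\le C(B\,\E|\Gamma|/\epsilon)^2$. Apply it to $(\frac1n\sum_i|\cdot|_{z_i}^2)^{1/2}$. The loss class then has empirical $L_2$ entropy at most $C(Bw/\epsilon)^2$. Dudley's bound \cite[Lemma A.5]{bft} on its Rademacher complexity is $4\epsilon_0+12\int_{\epsilon_0}^M\sqrt{\log\mathcal N(\epsilon)/n}\,d\epsilon$. Take $\epsilon_0=M/\sqrt n$, and finish with symmetrization and McDiarmid's inequality.
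\end{proof}

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:cancel}}
\begin{proof}
By Lemma~\ref{lem:reg}, the restriction of $\hL$ to the regular points of the ball has a continuous extension $\bar L$ to the ball. For $t\in\R^k$, let $\theta''+t$ denote a shift of the output bias. Such a shift preserves regularity, and
\[
\ell_j(\theta''+t)-\ell_j(\theta'')=\log\langle P_j(\theta''),e^t\rangle-t_{y_j},
\]
where $e^t$ is taken coordinatewise. Consider any sequence of regular points tending to $\theta'$ along which every $P_j$ converges, say to $\bar P_j$. For all small $t$,
\[
\prod_{j=1}^n\langle\bar P_j,e^t\rangle=\exp\Big(n\bar L(\theta'+t)-n\bar L(\theta')+\sum_jt_{y_j}\Big).
\]
The right side does not depend on the sequence. So the polynomial $s\mapsto\prod_j\langle\bar P_j,s\rangle$ is determined on an open set, and hence everywhere. By unique factorization, its linear factors are determined up to order and scale. The scale is fixed because each $\bar P_j$ sums to one. Thus the set $\{\bar P_1,\dots,\bar P_n\}$ is the same for all such sequences.

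Now take a limit of $P_i$ along points regular for $x_i$. Since $P_i$ is continuous at these points and regular points are dense, it is also a limit along regular points. Passing to a subsequence makes all $P_j$ converge, so the limit lies in the set above.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Put $\tau=\rho/(5\sqrt J)$, $q=5KB/\tau$ and $\Lambda=(K+M)q^J/B$. Fix $\|\theta\|\le B$ satisfying the hypothesis. Adding $A_l^\dagger e$ to $\theta_l$ shifts $u_l$ by $e$ on a given example, and $\|A_l^\dagger e\|\le\|e\|$. All changes of pre-activations below are made in this way.

\medskip\noindent\emph{Step 1: from batches to examples.}
This step is needed only for (b) and (c). Let $G_I$, $G_i$ and $G$ be the essential suprema on $\Ball(\theta,\rho)$ of the gradient norms of $\hL_I$, $\ell_i$ and $\hL$. For a uniformly random batch of size $b\le n/2$,
\[
\E[\hL_I\mid i\in I]=\kappa\ell_i+(1-\kappa)\hL,\qquad\kappa=\frac{n-b}{b(n-1)}\in\Big[\frac1{2b},1\Big].
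\]
Hence $G_i\le2b(\E[G_I\mid i\in I]+G)$. Since $G\le\E G_I$, averaging over $i$ gives
\begin{equation}\label{eq:avg}
\frac1n\sum_iG_i\le4b\,\E G_I=\frac{4b}{\rho}\Ro_{\rho,b}(\theta).
\end{equation}

\noindent\emph{Step 2: for $\xi=0$, singular layers do not affect the loss.}
Fix $i$ and $\theta'\in\Ball(\theta,\rho)$. Call $v=(v_1,\dots,v_J)$ an \emph{admissible run} at $\theta'$ if it obeys the network equations on $x_i$, except that $v_l$ may be any unit vector at a normalizing layer with $u_l=0$. We claim that all admissible runs have the same loss.

Given such a run, add $\epsilon A_l^\dagger v_l$ to $\theta'_l$ at each of these layers. For every $\epsilon>0$, the resulting point is regular for $x_i$ and has exactly the run $v$. In case (b), $G_i<\infty$, so $\ell_i$ is Lipschitz on such points by Lemma~\ref{lem:reg} and continuity. Letting $\epsilon\to0$ proves the claim.

In case (a), Lemma~\ref{lem:cancel} shows that admissible runs give finitely many predictions. It remains to show that they form a connected set. Let $\mathcal A_l$ be the set of admissible prefixes $(v_1,\dots,v_l)$. It is compact, because the conditions $\|v_l\|=1$ and $u_l=\|u_l\|v_l$ are closed. The projection $\mathcal A_l\to\mathcal A_{l-1}$ is a continuous surjection, and each fibre is a point or a sphere of positive dimension. A compact space that maps onto a connected Hausdorff space with connected fibres is connected. By induction $\mathcal A_J$ is connected. The prediction is continuous on it and takes finitely many values, so it is constant.

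\medskip\noindent\emph{Step 3: resetting a layer.}
Consider a normalizing layer with $\|u_l\|<\tau$ on $x_i$. To \emph{reset} it, change $\theta_l$ so that $u_l=\xi e_2$ in cases (a) and (b), or $u_l=0$ in case (c). We may assume $\xi\le\tau$ in (b), since otherwise $N_\xi$ is $1/\tau$-Lipschitz and Step 4 needs no resets. A reset then moves one block by at most $2\tau$.

We will start within distance $\rho/2$ of $\theta$ and reset layers in increasing order. The total movement is at most $2\tau\sqrt J=2\rho/5$, so all points stay in $\Ball(\theta,\rho)$. Each reset changes $\ell_i$ by at most $\omega_i$, defined as follows.
\begin{itemize}
\item If $\xi=0$, the runs before and after the reset are both admissible at the new point. So $\omega_i=0$ by Step 2.
\item In (b) with $\xi>0$, first replace $u_l$ by $\xi v_l$. This moves the block by less than $\tau$ and does not change the run. The result is within $2\xi$ of the reset point, so $\omega_i=2\xi G_i$.
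\item In (c), let $s=\xi^{2/3}$. First project $u_l$ onto the ball of radius $s$, which changes $v_l$ by at most $\xi^2/(2s^2)=s/2$. Adjust each later block, by at most $K(1+2B)s/2\le\frac32KBs$, to keep its pre-activation unchanged. The loss changes by at most $Ks/2$. The result is within $\rho/2+\rho/5+3\rho/20<\rho$ of $\theta$, and within $\frac52KB\sqrt Js$ of the reset point. So $\omega_i=\frac12Ks(1+5B\sqrt JG_i)$.
\end{itemize}

\noindent\emph{Step 4: an a priori Lipschitz bound.}
Let $\theta'$ have the same $o$ as $\theta$, and let $\eta=\|\theta'-\theta\|\le\rho/2$. We claim
\begin{equation}\label{eq:lip}
|\ell_i(\theta')-\ell_i(\theta)|\le\Lambda\eta+2J\omega_i .
\end{equation}
Run both networks on $x_i$, one layer at a time. Whenever both current pre-activations at a normalizing layer have norm below $\tau$, reset both. This changes the two losses by at most $2J\omega_i$ in total.

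Let $\Delta_l$ be the distance between the first $l$ outputs of the two modified runs. At a reset layer the outputs agree. At any other layer,
\[
\|u_l-u_l'\|\le K(1+B)\Delta_{l-1}+K\eta,\qquad\|v_l-v'_l\|\le\frac2\tau\|u_l-u'_l\|,
\]
by \eqref{eq:N}. Thus $\Delta_l\le q\Delta_{l-1}+2K\eta/\tau$ and $\Delta_0=0$. Since $q-1\ge4KB/\tau$, we get $\Delta_J\le q^J\eta/B$. The modified losses differ by at most $K\Delta_J$, which proves \eqref{eq:lip}.

\medskip\noindent\emph{Step 5: a surrogate loss.}
For arbitrary vectors $u=(u_1,\dots,u_J)$, put $v_l=\chi_l(u_l)$ and define
\[
\mathrm{res}_\theta(x,u)=\Big(\sum_l\|u_l-a_l(x,v_{<l})-A_l(x,v_{<l})\theta_l\|^2\Big)^{1/2},
\qquad
\tilde\ell(\theta,z)=\sup_u\big[g(z,v,o)-\Lambda\,\mathrm{res}_\theta(x,u)\big].
\]
Then $\ell\le\tilde\ell\le M$ for every $z$. Any $u$ is the sequence of pre-activations on $x_i$ of some $\theta'$ with the same $o$ and $\|\theta'-\theta\|\le\mathrm{res}_\theta(x_i,u)$. If this residual is at most $\rho/2$, then \eqref{eq:lip} applies. Otherwise the bracket is at most $M-\Lambda\rho/2\le0$. Therefore
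\begin{equation}\label{eq:sur}
\tilde\ell(\theta,z_i)\le\ell_i(\theta)+2J\omega_i .
\end{equation}

The surrogate does not depend on the sample. It is Lipschitz in $\theta$ with respect to the seminorm
\[
|\theta|_z=2\Lambda\Big(\|o\|^2+\sum_l\sup_v\|A_l(x,v_{<l})\theta_l\|^2\Big)^{1/2}.
\]
Consider the Gaussian process $\langle A_l(x,v_{<l})^\top e,\Gamma_l\rangle$, indexed by $v_{<l}$ and $\|e\|\le1$. Its increments have standard deviation at most $\sqrt2K$ times the Euclidean distance between the indices. The index set is a product of at most $J$ unit balls of dimension at most $m$. By the Sudakov--Fernique comparison, $\E\sup_v\|A_l\Gamma_l\|\le\sqrt2KJ\sqrt m$. This supremum is $K$-Lipschitz in $\Gamma_l$, so its variance is at most $K^2$. Hence $\E|\Gamma|_z^2\le16\Lambda^2K^2J^3m$.

Lemma~\ref{lem:unif} and \eqref{eq:sur} now give $L(\theta)\le\hL(\theta)+\mathcal E+\frac{2J}n\sum_i\omega_i$, on an event that does not depend on $\theta$. Substituting the values of $\omega_i$ and using \eqref{eq:avg} proves all three parts.
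\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
Let $x$ be uniform on the sphere and let $y$ be an independent uniform sign. Take $v_0=x$, $v_l=N_0(W_lv_{l-1}+\mu_l)\in\R^2$, and logits $(\langle v_J,e_2\rangle,0)+o$ for the labels $(+1,-1)$. Every $\theta$ has $L(\theta)\ge\log2$.

Put $\kappa=1/\sqrt{2J}\ge2\rho$. When the input matrix has singular values in $[1/2,2]$, there is $\|w\|\le\kappa$ with $\langle w,x_i\rangle=y_i\kappa/(2\sqrt n)$ for all $i$. Set $W_1=e_2w^\top$, $\mu_1=2\rho e_1$, $W_l=\mathrm{diag}(2\rho,\kappa)$ for $l\ge2$, and all other parameters to zero. Then $\|\theta\|^2\le J(4\rho^2+\kappa^2)\le1$.

Each layer maps every unit input to a pre-activation of norm at least $2\rho$. A perturbation of norm at most $\rho$ changes it by at most $\sqrt2\rho$. So $\hL$ is smooth near the closed ball, and $\Ro_\rho(\theta)<\infty$. On $x_i$, the output $v_J$ is a positive multiple of $(1,y_it)$, where $t=(\kappa/2\rho)^J/(2\sqrt n)$. Hence
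\[
\hL(\theta)=\log\big(1+e^{-t/\sqrt{1+t^2}}\big)\le\log2-c\min\{1,t\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tr}}
\begin{proof}
\emph{The lower bound on the norms.} Suppose it fails on some training example. Let $l$ be the first layer with $\|u^l_t\|<\rho$ for some $t$.

The parameters at which the layers before $l$ have no vanishing token form an open connected set, by the proof of Lemma~\ref{lem:reg}. For $s\ne t$, the function $u^l_s-u^l_t$ is analytic on this set. It is not identically zero, as one sees by taking distinct nonzero position embeddings and setting everything else to zero. So an arbitrarily small perturbation of $\theta$ makes all these differences nonzero. Now subtract $u^l_t$ from $\mu_l$. We obtain a point of $\Ball(\theta,\rho)$ with $u^l_t=0$ and $u^l_s\ne0$ for $s\ne t$.

Freeze the parameters up to layer $l$ at this point, and call the remaining ones $\eta$. Replace $v^l_t$ by $v(\vartheta)=e_1\cos\vartheta+e_2\sin\vartheta$. Let $\Phi(\vartheta,\eta)$ be the resulting difference of the first two logits. It is analytic on the set $\Omega$ of pairs $(\vartheta,\eta)$ at which no later token vanishes. The complement of $\Omega$ is again covered by graphs of later biases, so $\Omega$ is open, dense and connected.

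We check that $\partial_\vartheta\Phi\not\equiv0$. Take $W=e_1e_2^\top$. If $l=J$, then $\Phi=T^{-1}\sin\vartheta+\text{const}$. If $l<J$, choose block $l+1$ so that
\[
\sum_s\langle F_{l+1}(v^l)_s,e_2\rangle=f(\vartheta)+\text{const}
\]
with $f$ nonconstant. For attention, zero query matrices and one nonzero head with $UV=e_2e_2^\top$ give $f=\sin\vartheta$. For an MLP, one hidden unit gives $f=\sigma(\sin\vartheta)$. Set $\mu_{l+1}=Re_1$, and set all later blocks and biases to zero. As $R\to\infty$, the derivative of $N_0$ at each final token is $R^{-1}(I-e_1e_1^\top)+O(R^{-2})$. So $\partial_\vartheta\Phi=f'(\vartheta)/(RT)+O(R^{-2})$, which is not identically zero.

By analyticity, $\partial_\vartheta\Phi\ne0$ on a dense subset of $\Omega$. Choose a pair in this subset with $\eta$ so close to its original value that the full parameter $\theta'$ lies in $\Ball(\theta,\rho)$. As $\vartheta$ varies nearby, the prediction takes infinitely many values. Each is the limit, as $\epsilon\downarrow0$, of the prediction obtained from $\theta'$ by adding $\epsilon v(\vartheta)$ to $\mu_l$. These points are regular for the example when $\epsilon$ is small. This contradicts Lemma~\ref{lem:cancel}.

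\medskip\noindent\emph{The generalization bound.} For $\|\theta\|\le B$ the logits have norm at most $2B$, so $\ell\le M$. Replace every $N_0$ by $N_{\rho/2}$. Let $\ell^{\rm clip}$ be the loss of this network and let $\nu=\min_{l,t}\|u^l_t\|$ in it. Define
\[
\tilde\ell=\min\big\{M,\ \ell^{\rm clip}+M\max\{0,2-2\nu/\rho\}\big\}.
\]
If $\nu\ge\rho/2$ the two networks agree, and otherwise $\tilde\ell=M$. Hence $\tilde\ell\ge\ell$. By the first part, $\tilde\ell=\ell$ on the training set whenever $\Ro_\rho(\theta)<\infty$.

Let $|\theta|_x$ be $\max_t\|Ex_t+p_t\|$ plus the sum of the operator norms of all other weight matrices and bias vectors. Gaussian concentration gives $\E|\Gamma|_x^2\le CJ^2H^2(m+\log T)$.

Normalized tokens have norm at most one, all matrices have operator norm at most $B$, and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. So each block is jointly Lipschitz in its parameters and its input, in the maximum norm over tokens, with a constant depending only on $B,H,\sigma$. For two parameter vectors, let $\Delta_l=\max_t\|u^l_t-u'^{\,l}_t\|$ in the clipped network. Then
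\[
\Delta_0\le|\theta-\theta'|_x,\qquad\Delta_l\le\Delta_{l-1}+C_{B,H,\sigma}\big(2\Delta_{l-1}/\rho+|\theta-\theta'|_x\big).
\]
It follows that $\tilde\ell$ is $C'M$-Lipschitz with respect to $|\cdot|_x$. Lemma~\ref{lem:unif} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mem}}
\begin{proof}
For every $v$, one of $\|v-e_1\|$ and $\|v+e_1\|$ is at least one. Since $x^{(2)}$ is independent of $y$, every $\theta$ satisfies
\begin{equation}\label{eq:pop}
(1-\pi)\frac{h_++h_-}2+\frac\pi2\ \le\ L(\theta)\ \le\ (1-\pi)\frac{h_++h_-}2+\pi,
\end{equation}
where $h_\pm$ is the loss of the first expert on the label $\pm e_1$.

Let $t=B/(8\sqrt n)\ge\xi$. For unit vectors $w_1,\dots,w_n\in\R^4$, define $\theta^\circ$ by
\begin{equation}\label{eq:mem}
a=\tfrac B4e_1,\qquad W_1=0,\qquad W_2=t\,[w_1\cdots w_n]\,Z^\dagger .
\end{equation}
Then $\pi=1$, $W_2x_i^{(2)}=tw_i$ and $\|W_2\|_F\le B/4$. So $\|\theta^\circ\|\le B/2$ and $L(\theta^\circ)\ge1/2$.

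Take $w_i=y_i$, which makes every training loss zero. Perturb $a$ by $\Delta_a$, $W_2$ by $\Delta_2$, and $W_1$ arbitrarily. By \eqref{eq:N}, the average loss of the second expert on any batch becomes at most
\[
\frac1b\sum_{i=1}^n\frac{4\|\Delta_2x_i^{(2)}\|^2}{t^2}\le\frac{16\|\Delta_2\|_F^2}{bt^2}=2^{10}\,\frac nb\cdot\frac{\|\Delta_2\|_F^2}{B^2}.
\]
Also $1-\pi\le64\|\Delta_a\|^2/B^2$. This is trivial if $\|\Delta_a\|>B/8$. Otherwise $v=N_\xi(a+\Delta_a)$ is a unit vector, so $1-\pi\le\frac12\|v-e_1\|^2$, and \eqref{eq:N} applies. The loss is at most $1-\pi$ plus the loss of the second expert. Since $\|\Delta_a\|^2+\|\Delta_2\|_F^2<r^2$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}
\begin{proof}[Proof of (a)]
We may assume $\xi<\gamma/8$, as the bound is otherwise trivial. Let $\theta^*=(-e_1,\,e_1e_2^\top,\,0)$, so that $\hL(\theta^*)=0$ and $\|\theta^*\|^2=2$. On $\Ball(\theta^*,\gamma/2)$ we have $\pi=0$ and $\|W_1x^{(1)}\|\ge\gamma/2$. Each $\ell_i$ is therefore $4/\gamma$-Lipschitz there, and $\Ro_{\rho,b}(\theta^*)\le2$. Since $\Rz_{r,b}\le1$, the objective at $\theta^*$ is at most $5\alpha$. All its terms are nonnegative, so
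\[
\hL(\theta)\le6\alpha,\qquad\Ro_{\rho,b}(\theta)\le6,\qquad\|\theta\|^2\le6 .
\]

Thus $\sum_i\|W_2x_i^{(2)}\|^2\le24$. At least half of the indices satisfy $\|W_2x_i^{(2)}\|\le\sqrt{48/n}<\gamma/8$, and a random batch $I$ contains such an index $i$ with probability at least $1/2$.

The $i$-th row of $Z^\dagger$ has norm at most two. Using it, we can move $W_2x_i^{(2)}$ to $\epsilon y_i$ or to $-\epsilon y_i$ while leaving all other examples unchanged. For $\epsilon>0$ with $\xi\le\epsilon<\gamma/8$, both resulting points lie in $\Ball(\theta,\gamma/2)$. They are at most $4\epsilon$ apart, and their values of $\hL_I$ differ by $\pi/b$. When $\xi>0$, taking $\epsilon=\xi$ gives
\[
6\ge\frac\gamma2\cdot\frac12\cdot\frac{\pi}{4\xi b},\qquad\text{so}\qquad\pi\le96\,b\xi/\gamma .
\]
When $\xi=0$, suppose $\pi>0$. An arbitrarily small preliminary perturbation makes $\theta$ regular and keeps $\pi>0$. The two points are then regular, and letting $\epsilon\to0$ contradicts Lemma~\ref{lem:reg}. So $\pi=0$ in this case.

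Finally, $\hL(\theta)\ge(1-\pi)(h_++h_-)/4$ on $\mathcal G$. By \eqref{eq:pop}, $L(\theta)\le2\hL(\theta)+\pi$, which proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Let $B=\|\theta\|$. By \eqref{eq:pop}, $\pi\le2\gamma$ and $h_\pm\le4\gamma\le1/16$. Let $u_\pm$ be the value of $W_1x^{(1)}$ on the label $\pm e_1$, and put $\nu_\pm=\max\{\|u_\pm\|,\xi\}$. Then $u_\pm\ne0$, so $B>0$, and $\langle u_\pm,\pm e_1\rangle\ge\frac34\nu_\pm$. Since $\|u_+-u_-\|\le2\gamma B$, it follows that
\[
\nu_\pm\le3\gamma B .
\]

Choose a unit vector $w\in\R^4$ orthogonal to $e_1$, $u_+$ and $u_-$. Changing the first column of $W_1$ by a vector of norm at most $1.01s$ adds $sw$ to both $u_+$ and $u_-$. Fix either label $y$, with its $u$ and $\nu$, and let $f(t)=\|N_\xi(u+\sqrt t\,w)-y\|^2$. Then
\[
f'(t)=\xi^{-2}\quad\text{if }\|u\|^2+t<\xi^2,\qquad f'(t)=\frac{\langle u,y\rangle}{(\|u\|^2+t)^{3/2}}\quad\text{if }\|u\|^2+t>\xi^2 .
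\]
In both cases $f'(t)\ge1/(15\nu^2)$ for $t\le4\nu^2$. For $t\ge4\nu^2$ we have $f(t)\ge2-2\nu/(2\nu)=1$. So after the shift by $sw$, the loss of the first expert on each label is at least
\begin{equation}\label{eq:rise}
\min\Big\{1,\ h_\pm+\frac{s^2}{135\gamma^2B^2}\Big\},
\end{equation}
and it equals one when $s\ge6\gamma B$.

\emph{Case $r<7\gamma B$.} Take $s=r/2$. The second term in the minimum \eqref{eq:rise} is then below one, so every $\ell_i$ increases by at least $(1-\pi)r^2/(540\gamma^2B^2)$. Hence
\[
\Rz_{r,b}(\theta)\ge2^{-10}\frac{r^2}{\gamma^2B^2}\ge2^{10}\,\frac nb\cdot\frac{r^2}{B^2},
\]
using $n\le2^{-20}b/\gamma^2$. The point $\theta^\circ$ of Proposition~\ref{prop:mem} has all the required properties.

\emph{Case $r\ge7\gamma B$.} Take $s=6\gamma B$. If $a_1>0$, also set $a_1$ to zero, which changes it by $\pi\max\{\|a\|,\xi\}\le2\gamma B$. The combined perturbation has norm below $7\gamma B$ and makes every $\ell_i$ equal to one. So $\Rz_{r,b}(\theta)=1-\hL(\theta)$.

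Define $\theta^\circ$ by \eqref{eq:mem}, with unit vectors satisfying $\|w_i-y_i\|^2=\hL(\theta)$. Then $\hL(\theta^\circ)=\hL(\theta)$. Since the loss is at most one, $\Rz_{r,b}(\theta^\circ)\le1-\hL(\theta^\circ)=\Rz_{r,b}(\theta)$. As before, $\|\theta^\circ\|\le B/2$ and $L(\theta^\circ)\ge1/2$.
\end{proof}

\end{document}
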